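# Coordinatewise Adaptive Thresholding for Online High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse model fitted to a data stream should not have to be relearned whenever a few of its coefficients move. We propose *Coordinatewise Adaptive Thresholding* (CAT), a one-pass method for online quantile regression in which each of the $p$ coordinates has its own entry test and step-size clock. CAT takes $O(p)$ amortized time per observation. Under sub-Gaussian design, density bounds and a sparse eigenvalue condition, it satisfies a regret oracle inequality for every bounded sequence of sparse targets. Its regret is $O(N\log(pT))$ when $N$ individual coefficient changes occur, counting the initial support. For $s_0$-sparse targets of total variation $V$, the regret is $O(\log(pT)+(s_0T)^{1/3}\{V\log(pT)\}^{2/3})$. Neither $N$ nor $V$ is known to the method, and both rates are minimax in the high-dimensional regime, logarithms included. These results extend the logarithmic regret guarantees of Zhou and Lin (2026), and they need no post-burn-in, changepoint-spacing or jump-size assumption. For a fixed target we also obtain two-phase convergence from a cold start, with $(\log\log t)/t$ in place of $(\log t)/t$.

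## 1 Introduction

Data streams with many predictors often have heavy-tailed responses and a signal that changes over time. Quantile regression (Koenker and Bassett, 1978) handles heavy tails, and sparsity handles the dimension. This paper determines the cost of the changes.

Observations $(Y_t,X_t)\in\mathbb R\times\mathbb R^p$ arrive one at a time and follow
$$Y_t=X_t^\top\theta_t+\varepsilon_t,\qquad \|\theta_t\|_0\le s_0,\qquad \|\theta_t\|_2\le R,\tag{1}$$
where the conditional $\tau$-quantile of $\varepsilon_t$ is zero. The stream is *stationary* if $\theta_t\equiv\beta^*$. Let $\ell_t(\beta)=\rho_\tau(Y_t-X_t^\top\beta)$, with $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$. A learner chooses $\beta_t$ before seeing observation $t$, and its regret is
$$\mathcal R_T=\sum_{t=1}^T\{\ell_t(\beta_t)-\ell_t(\theta_t)\}.$$

Zhou and Lin (2026) introduced Adaptive Iterative Hard Thresholding (AIHT) for this problem. For stationary streams, their Theorems 8 and 9 give squared error $O((\log t)/t)$ and, for a sliding-window objective, regret $O(\log T)$ plus burn-in and transition costs. The burn-in and transition times are not bounded. The theorems also assume that, after burn-in, the iterates return to a cone, the candidate sets cover the true support, and thresholding preserves it. Curvature and score inequalities are assumed along the trajectory as well. Their Theorem 13 treats changepoints by restarting from zero, and it requires long segments and detectable jumps.

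Other work gives guarantees without such trajectory conditions when the target is fixed. Shen, Xia and Zhou (2024) obtain regret of order $p\log T$ for dense quantile regression. Gaillard and Wintenberger (2017) obtain cumulative risk of order $s_0\log(p\log T)\log T$ for strongly convex risks, including quantile risks. Steinhardt, Wager and Liang (2014) reach the same order under an irrepresentability condition. For squared loss, Gerchinovitz (2013) attains order $s_0\log(pT)$ by exponential weights with no known efficient implementation, and Yang and Sun (2026) analyze online hard thresholding with $O(p^2)$ memory.

For moving targets and strongly convex losses, Baby and Wang (2022) obtain $\widetilde O(p+(pT)^{1/3}V^{2/3})$, where $V$ is the $\ell_1$ total variation. This bound is uninformative when $p>T$. Gafni, Iyengar and Zeevi (2026) track a directly observed mean at a cost of $O(\log T)$ per change, without detectability assumptions. We know of no earlier efficient method for (1) whose cost per changed coefficient is logarithmic in $p$ and $T$ and free of $s_0$.

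The obstacle is that the coordinates interact. An error in one coefficient biases the score of every correlated coefficient. Coordinatewise change tests can therefore raise false alarms, and each false alarm creates further error. We allow these alarms and show that their total cost is at most a small fraction of the error that caused them.

We make three contributions. First, with $N_T(u)=\sum_{t\le T}\|u_t-u_{t-1}\|_0$ and $u_0=0$, we prove that with probability $1-\delta$, for all $T$,
$$\mathcal R_T\lesssim\inf_{u_1,\dots,u_T}\Big\{(1+N_T(u))\log\frac{4pT}{\delta}+\sum_{t=1}^T\|u_t-\theta_t\|_2^2\Big\}.$$
This is Theorem 4, our main result. Second, we combine CAT with a multistage pilot estimator to obtain two-phase convergence with an explicit burn-in cost (Theorem 5). Third, we derive the rates for jumps and for drift and prove matching lower bounds (Corollary 6 and Theorem 8).

## 2 Methodology

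CAT maintains a latent vector $z_t$ and predicts with a sparse function of it. Each coordinate of $z_t$ is updated by its own copy of a scalar procedure.

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{clip}$ for projection onto $[-R,R]$, and $H_s$ for the operator that keeps the $s$ entries of largest magnitude. The error is $\Delta_t=\beta_t-\theta_t$.

The data are adapted to a filtration $(\mathcal F_t)$, and $\mathbb E_{t-1}$ is expectation given $\mathcal F_{t-1}$. The target $\theta_t$ is $\mathcal F_{t-1}$-measurable, so it may react to past data. Define
$$g_t(\beta)=X_t(\mathbf 1\{Y_t\le X_t^\top\beta\}-\tau)\in\partial\ell_t(\beta),\qquad \Psi_t(\beta)=\mathbb E_{t-1}g_t(\beta),\qquad D_t(\beta)=\langle\Psi_t(\beta),\beta-\theta_t\rangle.$$
Time intervals consist of integers. A *dyadic interval* has the form $[k2^i+1,(k+1)2^i]$ with $i,k\ge0$.

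### 2.2 Support entry and coordinatewise epochs

Fix $\lambda>0$ and consider real inputs $y_1,y_2,\dots$. A number $v$ *fits* an interval $J$ if
$$\Big|\sum_{t\in I}(y_t-v)\Big|\le\sqrt{\lambda|I|}\qquad\text{for every dyadic }I\subseteq J.$$
Set $\nu_0=1$, and let $\nu_1$ be the first $t$ for which $0$ does not fit $[1,t]$. For $i\ge1$, let $\nu_{i+1}$ be the first $t>\nu_i$ for which no number fits $[\nu_i,t]$. We call $\nu_1,\nu_2,\dots$ the *resets* and $[\nu_i,\nu_{i+1})$ *epoch* $i$.

The clock is $a_t=\infty$ in epoch $0$ and $a_t=t-\nu_i+1$ in epoch $i\ge1$. The scalar tracker is
$$z_1=0,\qquad z_{t+1}=\operatorname{clip}\{z_t+(y_t-z_t)/a_t\}.\tag{2}$$
A coordinate thus stays at exactly zero until its accumulated signal crosses the threshold at some time scale. After that it follows a clipped running mean.

**Proposition 1.** *Let $u_1,\dots,u_n\in[-R,R]$ and $u_0=0$. Let $N$ be the number of $t\le n$ with $u_t\ne u_{t-1}$, and let $M$ be the number of resets up to time $n$.*

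*(i) For any inputs,*
$$\sum_{t\le n}\{(y_t-z_t)^2-(y_t-u_t)^2\}\le98\lambda N+\sum_{t\le n}\frac{(y_t-z_t)^2}{a_t}.$$

*(ii) Suppose $y_t-u_t=b_t+\zeta_t$, where $|\sum_{t\in I}\zeta_t|\le\frac12\sqrt{\lambda|I|}$ for all dyadic $I\subseteq[1,n]$. Then*
$$M\le N+\frac8\lambda\sum_{t\le n}b_t^2.$$

Multiscale constraints of this type appear in Davies and Kovac (2001). Restarted running means are used by Baby and Wang (2019) and Gafni et al. (2026) for independent noise around a fixed signal. Proposition 1 is deterministic, so it still applies when the bias $b_t$ is produced by the algorithm itself.

### 2.3 Sparse readout and leakage

Let $s\le p$ be a working sparsity. For $z\in\mathbb R^p$, let $\vartheta$ be the $(s+1)$th largest of the $|z_j|$, with $\vartheta=0$ if $s=p$. Put $h_j=\operatorname{sign}(z_j)(|z_j|-\vartheta)_+$, and let $\Pi(z)$ be the projection of $h$ onto the Euclidean ball of radius $R$. Then $\Pi(z)$ is $s$-sparse.

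The loss at $\Pi(z)$ does not control the remainder $w=z-\Pi(z)$. We therefore add a restoring term $\alpha(w)w$ to the subgradient, where
$$\alpha(w)=\max\{\mu,\min(L,2K/\|w\|)\},\qquad \alpha(0)=L.$$
The constants $K$ and $\mu\le L$ are specified in Section 3.1. The construction is a relative of Robinson's (1992) normal map, the leaky thresholding dynamics of Rozell et al. (2008), and the constraint reduction of Cutkosky and Orabona (2018).

### 2.4 Coordinatewise Adaptive Thresholding

Write $\kappa=L/\mu$ and $\Lambda_T=\log(4pT/\delta)$, where $\delta\in(0,1)$. Let $C_0$ be a sufficiently large universal constant.

> **Algorithm 1 (one stage, with length $T$ and confidence $\delta$).**
> Set $\eta=32/\mu$, $\lambda=C_0\kappa\eta^2K^2\Lambda_T$ and $z_1=0$. For $t=1,\dots,T$:
> 1. Output $\beta_t=\Pi(z_t)$ and set $w_t=z_t-\beta_t$.
> 2. Observe $(Y_t,X_t)$ and compute $d_t=g_t(\beta_t)+\alpha(w_t)w_t$.
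> 3. Form $y_t=z_t-\eta d_t$.
> 4. For each $j$, pass $y_{tj}$ to the $j$th tracker (2), which returns $z_{t+1,j}=\operatorname{clip}(z_{tj}-\eta d_{tj}/a_{tj})$.

CAT runs Algorithm 1 afresh on consecutive stages $i=0,1,\dots$, with lengths $\lceil4p/\delta\rceil^{2^i}$ and confidence parameters $2^{-i-1}\delta$. It therefore needs no horizon. Coordinatewise squared surrogates like those behind step 3 are used by Baby and Wang (2022) for strongly convex losses.

The numbers that fit the current epoch form an interval, so two endpoints suffice for the test. The dyadic sums are kept in a binary counter, and fewer than $2t$ dyadic intervals end by time $t$. Using linear-time selection for $\vartheta$, the first $T$ rounds take $O(pT)$ operations and $O(p\log(2T))$ stored numbers.

## 3 Main Theory

We first show that the corrected subgradient points toward the target from every latent state. We then derive the regret and convergence bounds. All proofs are in the Appendix.

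### 3.1 Assumptions and local curvature

In addition to (1), assume that the following hold almost surely for every $t$.

**(A1)** $\mathbb E_{t-1}\exp\{(v^\top X_t)^2/K^2\}\le2$ for every unit vector $v$.

**(A2)** Given $\mathcal F_{t-1}$ and $X_t$, the noise is nonpositive with probability $\tau$. It has a conditional density that is at most $M_1$ everywhere and at least $m_0>0$ on $[-b_0,b_0]$, where $b_0>0$.

**(A3)** $\mathbb E_{t-1}(v^\top X_t)^2\ge m_1\|v\|^2$ whenever $\|v\|_0\le2s$, where $m_1>0$.

These are conditional versions of the first three assumptions of Zhou and Lin (2026). The observations may be dependent and non-identically distributed, and the noise need not have any moment. We do not use their Gram-matrix assumption (A4). Set
$$L=M_1K^2,\qquad\mu_0=m_0m_1,\qquad r_0=\frac{b_0\sqrt{m_1}}{2K^2},\qquad\mu=\frac{\mu_0}{1+2R/r_0},\qquad\sigma=\frac K\mu,\qquad\kappa_0=\frac{L+K/r_0}{\mu_0}.$$
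As is usual for thresholding with an arbitrary condition number (Jain, Tewari and Kar, 2014; Liu and Barber, 2020), we enlarge the working sparsity by a constant factor:
$$s\ge\min\{p,\,64\kappa_0^2s_0\}.\tag{3}$$

**Lemma 2 (Curvature).** *Under (A1)–(A3), $\mu\le\mu_0\le L$ and $\mu R\le K$. For every $\beta$, with $\Delta=\beta-\theta_t$,*
$$\|\Psi_t(\beta)\|^2\le LD_t(\beta),\qquad\|\Psi_t(\beta)\|\le\min(K,L\|\Delta\|),\qquad\mathbb E_{t-1}\{\ell_t(\beta)-\ell_t(\theta_t)\}\le D_t(\beta).$$
*If $\|\Delta\|_0\le2s$, then $D_t(\beta)\ge\mu_0\|\Delta\|^2/(1+\|\Delta\|/r_0)$.*

### 3.2 Gradient control

**Lemma 3 (Global one-point monotonicity).** *Assume (A1)–(A3) and (3). For any $z\in\mathbb R^p$, put $\beta=\Pi(z)$, $w=z-\beta$, and*
$$F=\Psi_t(\beta)+\alpha(w)w,\qquad\mathcal E=D_t(\beta)+\alpha(w)\|w\|^2.$$
*Then*
$$\langle F,z-\theta_t\rangle\ge\mathcal E/4,\qquad\mu\|z-\theta_t\|^2\le2\mathcal E,\qquad\|F\|^2\le2L\mathcal E.$$

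**Remarks.** The vector $z$ may be dense, and the design covariance may be singular. Because the lemma holds at every $z$, we never have to keep the trajectory inside a cone.

### 3.3 Regret analysis

Define the complexity of the target sequence by
$$\mathcal C_T=\inf_{u_1,\dots,u_T\in\mathbb R^p}\Big\{\sigma^2\Lambda_T\,(1+N_T(u))+\sum_{t=1}^T\|u_t-\theta_t\|^2\Big\}.$$

**Theorem 4 (Regret oracle inequality).** *Assume (1), (A1)–(A3) and (3). There is a universal constant $C$ such that, with probability at least $1-\delta$, CAT satisfies the following for all $T\ge1$:*
$$\mathcal R_T\le CL\,\mathcal C_T,\qquad\mu\sum_{t=1}^T\|\Delta_t\|^2\le\sum_{t=1}^TD_t(\beta_t)\le CL\,\mathcal C_T.$$

**Remarks.** For a stationary stream, choosing each coordinate of $u$ to be $0$ or $\beta_j^*$ gives
$$\mathcal R_T\le CL\Big\{\sigma^2\Lambda_T+\sum_{j=1}^p\min\big(T\beta_j^{*2},\sigma^2\Lambda_T\big)\Big\}\le CL\sigma^2(s_0+1)\log\frac{4pT}\delta.\tag{4}$$
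This bound includes every round from the first and does not depend on $s$. The middle expression is an online counterpart of the ideal risk of Donoho and Johnstone (1994). Relative to Gaillard and Wintenberger (2017), the product $\log p\log T$ becomes a sum and only sparse curvature is needed, at the price of a factor $\kappa$.

Zhou and Lin (2026) measure regret with $Q_t=W^{-1}\sum_{i=t-W+1}^t\ell_i$, which contains losses that the learner has already seen. Logarithmic growth for that criterion follows by lagging the iterates. For a stationary stream and fixed $W\le T$, with probability at least $1-2\delta$,
$$\sum_{t=W}^T\{Q_t(\beta_{t-W+1})-Q_t(\beta^*)\}\le C\kappa L\,\mathcal C_T.\tag{5}$$

### 3.4 Convergence analysis

Suppose now that $\theta_t\equiv\beta^*$. By Theorem 4 and convexity, the average of the first $t$ iterates has squared error $O(s_0\Lambda_t/t)$. A pilot estimator sharpens this rate and removes $R$ from the coefficient of $\log T$.

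The pilot follows the multistage principle of Agarwal, Negahban and Wainwright (2012) and Gaillard and Wintenberger (2017), with two-phase step sizes as in Shen et al. (2023) and Shen, Xia and Zhou (2024). Let $\epsilon=1/(8\kappa_0^2)$ and $G_k=s\log(ep/s)+\log\{(k+2)/\delta\}$. For a large universal constant $C_2$, set
$$R_k=R(1-\epsilon)^k,\qquad\eta_k=\frac{1+R_k/r_0}{2\kappa_0^2\mu_0},\qquad n_k=\Big\lceil\frac{C_2K^2}{\mu_0^2}\Big(\frac1{R_k}+\frac1{r_0}\Big)^2G_k\Big\rceil.$$
Divide the stream into consecutive batches of sizes $n_0,n_1,\dots$. Starting from $c_0=0$, let
$$c_{k+1}=H_s(c_k-\eta_k\bar g_k),$$
where $\bar g_k$ is the average of $g_t(c_k)$ over batch $k$. Let $k_0$ be the first $k$ with $R_k\le r_0$.

**Phase I.** During a batch $k<k_0$, output $\beta_t=c_k$.

**Phase II.** When batch $k_0$ begins, fix $\bar c=H_{s_0}(c_{k_0})$. Start CAT on the responses $Y_t-X_t^\top\bar c$, with radius $2r_0$ and confidence $\delta/4$, and let $\widetilde\beta_t$ be its output plus $\bar c$. During a batch $k\ge k_0$, output $\beta_t=\widetilde\beta_t$ if $\|\widetilde\beta_t-c_k\|\le2R_k$, and $\beta_t=c_k$ otherwise.

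**Theorem 5 (Two-phase convergence).** *Assume a stationary stream, (A1)–(A3) and $s\ge\min\{p,128\kappa_0^4s_0\}$. Put*
$$\Gamma_t=s\log(ep/s)+\log(1/\delta)+\log\log(3+Rt).$$
*With probability at least $1-\delta$, for all $t,T\ge1$,*
$$\|\beta_t-\beta^*\|^2\le C\Big(R^2e^{-ct/\Gamma_t}+\frac{\Gamma_t}t\Big),\qquad\mathcal R_T\le CR\Big(s\log\frac{ep}s+\log\frac2\delta\Big)+Cs_0\log\frac{4pT}\delta.$$
*The constants $c,C>0$ depend only on $K,m_0,m_1,M_1,b_0$.*

**Remarks.** No burn-in event or minimum signal strength is assumed. The error rate comes from the pilot, and Gaillard and Wintenberger (2017) have an iterated-logarithm rate under strong convexity. Summing the pilot's error bound would give regret of order $s\log(ep/s)\log T$. Theorem 4 allows one sequence to have both this error rate and the smaller regret.

## 4 CAT under Distributional Shift

CAT needs no modification when the target moves. It remains to evaluate $\mathcal C_T$ and to show that the resulting rates cannot be improved.

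### 4.1 Jumps and drift

Let $V_T=\sum_{t\le T}\|\theta_t-\theta_{t-1}\|_1$, with $\theta_0=0$.

**Corollary 6 (Dynamic regret).** *On the event of Theorem 4, for all $T$,*
$$\mathcal R_T\le CL\Big[\sigma^2\Lambda_T+\min\Big\{\sigma^2\Lambda_TN_T(\theta),\ (s_0T)^{1/3}(\sigma^2\Lambda_TV_T)^{2/3}\Big\}\Big].$$

**Interpretation.** Changes may be arbitrarily small and may occur in consecutive rounds. With $M$ stationary segments, $N_T(\theta)\le2Ms_0$. If each changepoint alters a bounded number of coefficients, the regret is only $O((s_0+M)\Lambda_T)$. On such streams, a method that erases its state at each changepoint has worst-case regret of order at least $Ms_0\log(p/s_0)$ when the segments are long (Appendix B). When $M\ge s_0$, CAT therefore gains a factor of order $s_0$, up to the ratio of the logarithms.

A pointwise guarantee is available from a companion estimator, which selects among staggered pilots by Lepski's (1990) method. Huang and Wang (2025) use related window selection under nonstationarity.

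**Proposition 7 (Segmentwise recovery).** *Assume (1) and (A1)–(A3), take $s$ as in Theorem 5, and fix $T$. Put $\Gamma=\Gamma_T+\log T$. There is an online estimator $\widehat\beta_t$, using $O(p\log(2T))$ time per round and memory, with the following property. With probability at least $1-\delta$, whenever $1\le a\le t\le T$ and $\theta_{t-a+1}=\dots=\theta_t$,*
$$\|\widehat\beta_t-\theta_t\|^2\le C\big(R^2e^{-ca/\Gamma}+\Gamma/a\big).$$
*The constants depend on the same quantities as in Theorem 5.*

### 4.2 Lower bounds

Consider independent $X_t\sim N(0,I_p)$ and $\varepsilon_t\sim N(-q_\tau,1)$, where $q_\tau$ is the standard normal $\tau$-quantile. Take $R=1$ and $p\ge2s_0$, and write $\omega=\log(p/s_0)$. Assumptions (A1)–(A3) hold with $s=p$ and constants depending only on $\tau$. Expected regret means the sum of the expected conditional excess losses.

**Theorem 8 (Minimax lower bounds).** *There is $c=c(\tau)>0$ such that every learner, possibly randomized and with unlimited computation, has worst-case expected regret at least:*

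*(i) $c\min\{T,\ Ms_0[\omega+\log(1+T/(Ms_0))]\}$ over targets with at most $M$ stationary segments, for integers $1\le M\le T$;*

*(ii) $c\min\{T,\ N\log(pT/N)\}$ over targets with $N_T(\theta)\le N$, for integers $1\le N\le T$;*

*(iii) $c\,(s_0T)^{1/3}(V\omega)^{2/3}$ over targets with $V_T\le V$, for $2s_0\sqrt{\omega/T}\le V\le2T/(\omega\sqrt{s_0})$.*

**Remarks.** CAT always has $D_t(\beta_t)\le2KR$. Taking $\delta=1/(T+1)$ in Theorem 4 therefore gives the bounds of Corollary 6 in expectation, capped at $O(T)$. For any fixed $\gamma\in(0,1)$, they match Theorem 8 up to constants in the following ranges:

- (i) when $s_0\le p^{1-\gamma}$;
- (ii) when $N\le(pT)^{1-\gamma}$;
- (iii) when $s_0\le p^{1-\gamma}$ and $T\le p^{1/\gamma}$.

## 5 Conclusion

In online sparse quantile regression, learning or relearning one coefficient costs regret of order $\log(pT)$. CAT attains this cost in linear time, without conditions on its own trajectory or on the timing and minimum size of the changes.

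Our guarantees concern CAT and do not verify the post-burn-in conditions for AIHT. The tuning uses $R$ and bounds on the constants in (A1)–(A3), and (3) requires curvature at a constant multiple of $s_0$. The numerical constants are conservative, and we report no experiments. The factor $L\sigma^2$ in Theorem 4 is quadratic in $1+R/r_0$. Theorem 5 makes the dependence on $R$ additive for a fixed target, but the optimal dependence under shift remains open.

## Appendix A. Theoretical Proofs

### Proofs for Section 2

**Proof of Proposition 1.** Call $t$ a *change time* if $u_t\ne u_{t-1}$.

(i) Let $J$ be epoch $i$ intersected with $[1,n]$. For $i\ge1$ and $v\in[-R,R]$, nonexpansiveness of clipping gives, as in Hazan, Agarwal and Kale (2007),
$$(y_t-z_t)^2-(y_t-v)^2\le(a_t-1)(z_t-v)^2-a_t(z_{t+1}-v)^2+(y_t-z_t)^2/a_t.$$
The clock starts at $1$, so telescoping yields
$$\sum_{t\in J}\{(y_t-z_t)^2-(y_t-v)^2\}\le\sum_{t\in J}(y_t-z_t)^2/a_t.\tag{6}$$
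For $i=0$, (6) holds with $v=0$ because both sides vanish. If $J$ contains no change time, then $u$ is constant on $J$, and zero if $i=0$. In that case we apply (6) with this constant.

Suppose $J$ contains $k\ge1$ change times. Choose $v'$ that fits $J$, with $v'=0$ if $i=0$, and apply (6) with $v=\operatorname{clip}(v')$. Split $J$ into at most $2k$ intervals $P$ on which $u$ has a constant value $u_P$. Each $P$ is a disjoint union of dyadic intervals, with at most two of each length. Hence
$$\Big|\sum_{t\in P}(y_t-v')\Big|\le\frac{2\sqrt{\lambda|P|}}{1-2^{-1/2}}\le7\sqrt{\lambda|P|}.$$
Since $(u_P-v)(v'-v)\le0$,
$$\sum_{t\in P}\{(y_t-v)^2-(y_t-u_P)^2\}\le2(u_P-v)\sum_{t\in P}(y_t-v')-|P|(u_P-v)^2\le49\lambda.$$
Summing over the intervals $P$ and the epochs proves (i).

(ii) There are $M$ indices $i\ge0$ with $\nu_{i+1}\le n$. Discard $i$ if a change time lies in $(\nu_i,\nu_{i+1}]$, using $[1,\nu_1]$ instead when $i=0$. These sets are disjoint, so at most $N$ indices are discarded.

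For each remaining $i$, the sequence $u$ is constant on $[\nu_i,\nu_{i+1}]$, and zero if $i=0$. By the definition of $\nu_{i+1}$, this constant does not fit the interval. Some dyadic $I\subseteq[\nu_i,\nu_{i+1}]$ therefore has $|\sum_Ib_t|>\frac12\sqrt{\lambda|I|}$, and Cauchy–Schwarz gives $\sum_Ib_t^2>\lambda/4$. Each $t$ lies in at most two of the intervals $[\nu_i,\nu_{i+1}]$, which proves (ii). ∎

### Curvature and concentration

**Proof of Lemma 2.** For unit $v$, (A1) gives $\mathbb E_{t-1}(v^\top X_t)^2\le K^2$ and $\mathbb E_{t-1}(v^\top X_t)^4\le2K^4$. Thus $m_1\le K^2$ and $\mu_0\le L$. Also $\mu R\le\mu_0r_0/2\le K$, because $2m_0b_0\le1$.

Let $Z=X_t^\top\Delta$, and let $\phi$ be the conditional distribution function of $\varepsilon_t$ minus $\tau$. Then $\Psi_t(\beta)=\mathbb E_{t-1}[X_t\phi(Z)]$ and $D_t(\beta)=\mathbb E_{t-1}[Z\phi(Z)]$. We have $|\phi|\le1$ and $\phi(Z)^2\le M_1Z\phi(Z)$. Cauchy–Schwarz now gives
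$$\|\Psi_t(\beta)\|^2\le K^2\,\mathbb E_{t-1}\phi(Z)^2\le\min\{K^2,LD_t(\beta)\}.$$
Combining this with $D_t(\beta)\le\|\Psi_t(\beta)\|\|\Delta\|$ gives $\|\Psi_t(\beta)\|\le L\|\Delta\|$. The excess-loss bound follows from convexity.

For the lower bound, let $\Delta\neq0$. By (A2), $Z\phi(Z)\ge m_0Z^2/(1+|Z|/b_0)$. Another application of Cauchy–Schwarz gives
$$D_t(\beta)\ge\frac{m_0\,\mathbb E_{t-1}Z^2}{1+\mathbb E_{t-1}|Z|^3/(b_0\,\mathbb E_{t-1}Z^2)}.$$
By (A3), $\mathbb E_{t-1}Z^2\ge m_1\|\Delta\|^2$, and so
$$\frac{\mathbb E_{t-1}|Z|^3}{\mathbb E_{t-1}Z^2}\le\Big(\frac{\mathbb E_{t-1}Z^4}{\mathbb E_{t-1}Z^2}\Big)^{1/2}\le\frac{b_0\|\Delta\|}{r_0}.$$
The claim follows. ∎

We will also use the elementary inequality
$$\min(K,Lx)\,(1+x/r_0)\le\kappa_0\mu_0x,\qquad x\ge0.\tag{7}$$

**Lemma A.1.** *There is a universal $C_1$ with the following property. Let $v_t$ be predictable, and let $Z_t$ be adapted with $|Z_t|\le|X_t^\top v_t|$. For $a>0$,*
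$$\exp\Big\{\frac a{C_1K^2}\sum_{t\le n}\big(Z_t-\mathbb E_{t-1}Z_t-a\|v_t\|^2\big)\Big\}$$
*is a supermartingale. Hence, for $x>0$, with probability at least $1-e^{-x}$, for all $n$,*
$$\sum_{t\le n}(Z_t-\mathbb E_{t-1}Z_t)\le a\sum_{t\le n}\|v_t\|^2+C_1K^2x/a.$$

**Proof.** If $\mathbb E\exp(Z^2/b^2)\le2$, then $\mathbb E\exp\{r(Z-\mathbb EZ)\}\le\exp(C_1r^2b^2)$ for all real $r$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Apply this conditionally, with $b=K\|v_t\|$ and $r=a/(C_1K^2)$. The second claim is Ville's maximal inequality. ∎

### Gradient control

**Proof of Lemma 3.** Write $\Delta=\beta-\theta_t$, $x=\|\Delta\|\le2R$, $y=\|w\|$, $\alpha=\alpha(w)$, $D=D_t(\beta)$ and $\Psi=\Psi_t(\beta)$. The vector $\Delta$ is $2s$-sparse, so Lemma 2 gives $D\ge\mu x^2$. Since $\mu\le\alpha\le L$,
$$\mu\|\Delta+w\|^2\le2\mathcal E,\qquad\|F\|^2\le2LD+2\alpha^2y^2\le2L\mathcal E.$$
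It remains to bound the last two terms in
$$\langle F,z-\theta_t\rangle=\mathcal E+\langle\Psi,w\rangle+\alpha\langle w,\Delta\rangle.\tag{8}$$

If $\alpha=L$, then $|\langle\Psi,w\rangle|\le\sqrt{LD}\,y\le\mathcal E/2$. If $\alpha<L$, then $\alpha y\ge2K$, so $|\langle\Psi,w\rangle|\le Ky\le\alpha y^2/2\le\mathcal E/2$.

Let $h$ and $\vartheta$ be as in Section 2.3. Projection onto the ball gives $\langle h-\beta,\Delta\rangle\ge0$. Also $\langle z-h,\beta\rangle=\vartheta\|\beta\|_1$ and $\|z-h\|_\infty\le\vartheta$. Therefore
$$\langle w,\Delta\rangle\ge\vartheta(\|\beta\|_1-\|\theta_t\|_1)\ge-\vartheta\sqrt{s_0}\,x.$$
At least $s$ entries of $w$ have magnitude at least $\vartheta$, so $\vartheta\le y/\sqrt s$. Moreover $\vartheta=0$ if $s=p$. With $\gamma=1/(8\kappa_0)\le1/8$, condition (3) thus gives $\langle w,\Delta\rangle\ge-\gamma xy$.

If $y\ge4\gamma x$, then $\alpha\gamma xy\le\alpha y^2/4$. Otherwise $y\le R$, so $\mu y\le K$ and $\alpha y=\min(Ly,2K)\le2\min(Lx,K)$. In this case (7) and Lemma 2 give
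$$\alpha\gamma xy\le\frac{2\gamma\kappa_0\mu_0x^2}{1+x/r_0}\le\frac D4.$$
In both cases $\alpha\langle w,\Delta\rangle\ge-\mathcal E/4$. Substituting in (8) finishes the proof. ∎

### Regret bound

**Proof of Theorem 4.** We first treat one stage of length $T$ and confidence $\delta$, and prove the bounds for all $n\le T$ with $\Lambda=\Lambda_T$. Let $F_t$ and $\mathcal E_t$ be the quantities of Lemma 3 at $z_t$. Then $d_t=F_t+\xi_t$, where $\xi_t=g_t(\beta_t)-\Psi_t(\beta_t)$.

*Step 1: discretization.* A *grid path* is a sequence $u_1,\dots,u_T$ whose entries are multiples of $R/(pT)$ in $[-R,R]$. Given any $u_1,\dots,u_n$, extend it as a constant, clip its entries, and round them toward zero. This creates no new changes. Clipping does not increase the distance to $\theta_t$, and the total squared rounding error is at most $R^2\le\sigma^2$. Restricting the infimum to grid paths therefore costs at most a factor $3$. The number of grid paths with $N_T(u)=N$ is at most $(2p^2T^2)^N\le e^{2N\Lambda}$.

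*Step 2: the good event.* Each of the following four statements fails with probability at most $\delta/4$.

(a) For all $j$ and all dyadic $I\subseteq[1,T]$,
$$\eta\Big|\sum_{t\in I}\xi_{tj}\Big|\le\tfrac12\sqrt{\lambda|I|}.$$
Lemma A.1, with $x=2\Lambda$ and the best $a$, bounds each of the at most $4pT$ signed sums by $2K\sqrt{2C_1\Lambda|I|}$. This suffices when $C_0\ge32C_1$.

(b) For all $j$ and $q\le T$,
$$\sum_{t=q}^T\frac{X_{tj}^2}{t-q+1}\le2K^2\Lambda.$$
By (A1) and conditional Jensen, the exponential of $K^{-2}$ times this sum has mean at most $2^{1+\log T}\le e^\Lambda$. Markov's inequality and a union bound give the claim.

(c) For all grid paths $u$ and all $n\le T$,
$$-\sum_{t\le n}\langle\xi_t,z_t-u_t\rangle\le\frac\mu{128}\sum_{t\le n}\|z_t-u_t\|^2+\frac{384C_1K^2\Lambda}\mu(1+N_T(u)).$$
Apply Lemma A.1 to each path with $x=3\Lambda(1+N_T(u))$, and use the count from Step 1.

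(d) For all $n\le T$,
$$\mathcal R_n\le2\sum_{t\le n}D_t(\beta_t)+C_1K^2\Lambda/\mu.$$
Apply Lemma A.1 to $Z_t=\ell_t(\beta_t)-\ell_t(\theta_t)$, with $v_t=\Delta_t$, $a=\mu$ and $x=\Lambda$. By Lemma 2, both $\mathbb E_{t-1}Z_t$ and $\mu\|\Delta_t\|^2$ are at most $D_t(\beta_t)$.

Work on the event that (a)–(d) hold. Fix $n\le T$ and a grid path $u$ that is constant from time $n$ on. Put $N=N_n(u)$ and $x_t=z_t-u_t$. With all sums over $t\le n$, define
$$A=\sum\mathcal E_t,\qquad B=L\sum\|u_t-\theta_t\|^2,\qquad U=\frac1{2\eta}\sum\big\{\|y_t-z_t\|^2-\|y_t-u_t\|^2\big\}.$$
Lemma 3 gives
$$\mu\sum\|x_t\|^2\le4A+2B.\tag{9}$$

*Step 3: lower bound on $U$.* Since $y_t-u_t=x_t-\eta d_t$ and $\eta=32/\mu$,
$$U=\sum\Big\{\langle F_t,z_t-\theta_t\rangle+\langle F_t,\theta_t-u_t\rangle+\langle\xi_t,x_t\rangle-\frac\mu{64}\|x_t\|^2\Big\}.$$
By Lemma 3, the first term in the braces is at least $\mathcal E_t/4$. The second is at least
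$$-\sqrt{2L\mathcal E_t}\,\|u_t-\theta_t\|\ge-\mathcal E_t/32-16L\|u_t-\theta_t\|^2.$$
Using (c), (9) and $K^2/\mu\le L\sigma^2$ for the other two terms, we obtain
$$U\ge A/8-17B-CL\sigma^2\Lambda(N+1).\tag{10}$$

*Step 4: upper bound on $U$.* Because $|w_{tj}|\le|z_{tj}|\le R$, we have $|\alpha(w_t)w_{tj}|\le\max(\mu R,2K)=2K$. Hence $d_{tj}^2\le2X_{tj}^2+8K^2$. By (b), the sum of $d_{tj}^2/a_{tj}$ over any epoch $i\ge1$ of coordinate $j$ is at most $12K^2\Lambda$. Epoch $0$ contributes nothing.

Let $M$ be the total number of resets, over all coordinates, up to time $n$. Summing Proposition 1(i) over the coordinates gives
$$2\eta U\le98\lambda N+12\eta^2K^2\Lambda M=98\lambda N+\frac{12\lambda}{C_0\kappa}M.$$
By (a), Proposition 1(ii) applies to each coordinate with $b_t=x_t-\eta F_t$ and $\zeta_t=-\eta\xi_t$. By (9) and Lemma 3,
$$\sum\|b_t\|^2\le(8A+4B)/\mu+4\eta^2LA\le5\eta^2L(A+B).$$
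Therefore $M\le N+40\eta^2L(A+B)/\lambda$. Since $\eta L/\kappa=32$, for $C_0\ge2^{17}$ we get
$$U\le\frac{50\lambda N}\eta+\frac{7680}{C_0}(A+B)\le\frac{50\lambda N}\eta+\frac{A+B}{16}.\tag{11}$$

*Step 5: conclusion for one stage.* Combine (10) and (11), and note that $\lambda/\eta=32C_0L\sigma^2\Lambda$. This gives
$$A\le C\{L\sigma^2\Lambda(N+1)+B\}.$$
Now use $\mu\|\Delta_t\|^2\le D_t(\beta_t)\le\mathcal E_t$ and (d), and take the infimum over $u$.

*Step 6: combining the stages.* The failure probabilities of the stages sum to $\delta$. Let $m=\lceil4p/\delta\rceil$. The logarithmic factor of stage $i$ is at most $3\cdot2^i\log m$. If round $T$ lies in stage $i\ge1$, then $2^{i-1}\log m\le\log T$. The logarithmic factors of all stages begun by time $T$ thus sum to at most $C\Lambda_T$.

Fix $u_1,\dots,u_T$. Its restriction to a stage, preceded by the zero vector, has at most $N_T(u)$ changes, because a coordinate that is nonzero at the start of the stage has changed by then. Summing the stagewise bounds and taking the infimum over $u$ proves the theorem. ∎

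**Proof of (5).** The left side of (5) is the average over $h=0,\dots,W-1$ of
$$S_h=\sum_{t=1}^{T-W+1}\{\ell_{t+h}(\beta_t)-\ell_{t+h}(\beta^*)\}.$$
By Lemma 2, the $t$th term has mean at most $L\|\Delta_t\|^2$ given $\mathcal F_{t+h-1}$. Lemma A.1 with $a=L$ therefore gives
$$\mathbb E\exp\Big\{\frac L{C_1K^2}\Big(S_h-2L\sum_{t\le T}\|\Delta_t\|^2\Big)\Big\}\le1.$$
By convexity, the same holds with $S_h$ replaced by its average over $h$. By Markov's inequality, with probability at least $1-\delta$ this average is at most $2L\sum_{t\le T}\|\Delta_t\|^2+C_1K^2\log(1/\delta)/L$. Theorem 4 completes the proof. ∎

### Convergence

**Proof of Theorem 5.** *Step 1: the pilot.* Let $S=\operatorname{supp}(\beta^*)$. For $v\in\mathbb R^p$, let $A$ be the set of $s$ coordinates kept by $H_s$, and put $i=|S\setminus A|$. If $i>0$, then
$$\|v_{S\setminus A}\|^2\le\frac{i}{s-|S|+i}\|v_{A\setminus S}\|^2\le\frac{s_0}s\|(v-\beta^*)_{A\cup S}\|^2.$$
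Either $s=p$, in which case $i=0$, or $s_0/s\le\epsilon^2$. Since $H_s(v)-\beta^*=(v-\beta^*)_{A\cup S}-v_{S\setminus A}$,
$$\|H_s(v)-\beta^*\|\le(1+\epsilon)\|(v-\beta^*)_{A\cup S}\|.\tag{12}$$

Let $\bar\xi_k$ be the average of $g_t(c_k)-\Psi_t(c_k)$ over batch $k$. The unit spheres of the coordinate subspaces of dimension $\min(2s,p)$ have $\frac12$-nets of total size at most $(5ep/s)^{2s}$. Apply Lemma A.1 to each net point. With probability at least $1-\delta/\{4(k+2)^2\}$,
$$\eta_k\max_{|J|\le2s}\|(\bar\xi_k)_J\|\le C'\eta_kK\sqrt{G_k/n_k}\le\epsilon R_k,\tag{13}$$
where $C'$ is universal and $C_2\ge16C'^2$. Thus (13) holds for all $k$ with probability at least $1-\delta/4$.

On this event we show by induction that $\|c_k-\beta^*\|\le R_k$. The case $k=0$ is (1). If $x=\|c_k-\beta^*\|\le R_k$, then Lemma 2 and (7) give, for each $t$ in batch $k$,
$$\|c_k-\beta^*-\eta_k\Psi_t(c_k)\|^2\le(1-\kappa_0^{-2})x^2+\frac{R_k^2}{4\kappa_0^2}\le(1-6\epsilon)R_k^2\le(1-3\epsilon)^2R_k^2.$$
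Average over the batch and apply (12) and (13). This yields
$$\|c_{k+1}-\beta^*\|\le(1+\epsilon)(1-2\epsilon)R_k\le R_{k+1}.$$

*Step 2: the error bound.* Let round $t$ lie in batch $k$. If $k\ge1$, then $t>n_{k-1}\ge cR_{k-1}^{-2}$. Hence $k\le C\log(3+Rt)$ and $G_k\le C\Gamma_t$; these bounds also hold for $k=0$. It follows that
$$t\le n_0+\dots+n_k\le C\Gamma_t(k+1+R_k^{-2}).$$
So either $R_k^2\le C\Gamma_t/t$ or $k+1\ge ct/\Gamma_t$. In both cases,
$$R_k^2\le C\big(R^2e^{-ct/\Gamma_t}+\Gamma_t/t\big).\tag{14}$$
In Phase I, $\|\Delta_t\|\le R_k$. In Phase II, an accepted $\widetilde\beta_t$ has error at most $3R_k$. A rejected one has error greater than $R_k$, and it is replaced by $c_k$. Therefore
$$\|\Delta_t\|\le\min\{3R_k,\ \|\widetilde\beta_t-\beta^*\|\}.\tag{15}$$
Together with (14), this proves the error bound.

*Step 3: the regret.* For $k<k_0$ we have $n_k\le CG_k$. Over Phase I, therefore, $\sum\|\Delta_t\|\le CRG_0$ and $\sum\|\Delta_t\|^2\le CR^2G_0$. The conditional excess loss is at most $K\|\Delta_t\|$. Lemma A.1 with $a=K/R$ then bounds every partial regret of Phase I by $CRG_0$, with probability at least $1-\delta/4$.

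Since $\bar c$ is a best $s_0$-sparse approximation of $c_{k_0}$, we have $\|\bar c-\beta^*\|\le2\|c_{k_0}-\beta^*\|\le2r_0$. The event $\{\|\bar c-\beta^*\|\le2r_0\}$ is determined before Phase II starts. Conditionally on the past at that time, Theorem 4 applies on this event to the $2s_0$-sparse target $\beta^*-\bar c$, with radius $2r_0$ and $\mu=\mu_0/5$. With (15), it shows that the Phase II rounds up to any time $T$ satisfy $\sum\|\Delta_t\|^2\le Cs_0\Lambda_T$, outside an event of probability $\delta/4$.

The conditional excess loss is also at most $L\|\Delta_t\|^2$. Lemma A.1 with $a=L$ therefore bounds the Phase II regret by $Cs_0\Lambda_T$, outside a further event of probability $\delta/4$. Adding the two phases proves the theorem. ∎

## Appendix B. Proofs for Section 4

**Proof of Corollary 6.** The first bound follows by taking $u=\theta$. For the second, assume $V_T>0$ and fix $h>0$. In each coordinate, *copy* the target, setting $u_{tj}=\theta_{tj}$, whenever $\theta_{tj}=0$ or $|\theta_{tj}-u_{t-1,j}|>h$. Otherwise set $u_{tj}=u_{t-1,j}$. Then $\|u_t-\theta_t\|^2\le s_0h^2$.

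A change of $u_{tj}$ to a nonzero value requires that coordinate of the target to have moved by more than $h$ since the preceding copy, counting time $0$ as a copy. Each change to zero is preceded by its own change to a nonzero value. Hence $N_T(u)\le2V_T/h$. Choose $h^3=\sigma^2\Lambda_TV_T/(s_0T)$. ∎

**Proof of Proposition 7.** Launch a pilot at every round $q\le T$, with confidence $\delta/T$. If $2^v$ is the largest power of two dividing $q$, keep this pilot alive while $t-q<2^{v+1}$. At most one pilot is alive for each $v$. With probability at least $1-\delta$, (13) holds for every pilot; its proof does not use stationarity.

Associate with each live pilot the ball with its current center $c_k$ and radius $R_k$. Let $\widehat\beta_t$ be the center of the oldest live pilot whose ball meets the ball of every younger live pilot.

By Step 1 of the preceding proof, every live pilot launched at or after $t-a+1$ has $\theta_t$ in its ball. Each such pilot therefore passes the selection test. The selected pilot is at least as old, so its radius is no larger and the two balls meet. Thus $\|\widehat\beta_t-\theta_t\|$ is at most three times the radius of any such pilot.

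If $a=1$, use the pilot launched at $t$. Otherwise choose $v$ with $2^{v+1}\le a<2^{v+2}$, and a multiple $q$ of $2^v$ with $2^v\le t-q<2^{v+1}$. This pilot is alive, it satisfies $q\ge t-a+1$, and its age is at least $a/4$. Apply (14) to it. ∎

**Proof of Theorem 8.** *Step 1: the prior.* Choose integers $1\le k\le s_0$ and $M,n\ge1$ with $Mn\le T$, and choose $h>0$ with $kh^2\le1$. Form $k$ disjoint groups of $q=\lfloor p/k\rfloor\ge2$ coordinates. To draw $\theta$, pick one coordinate uniformly in each group and give it a value uniform on $[h/2,h]$, all independently.

Use an independent draw on each of $M$ consecutive blocks of length $n$, and keep the last draw for any remaining rounds. Every resulting path has $N_T(\theta)\le(2M-1)k$ and $V_T\le2Mkh$. We claim that the expected regret under this prior is at least
$$cMk\,m,\qquad\text{where }m=\min\{x,\log(q(1+x))\}\text{ and }x=nh^2.\tag{16}$$

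*Step 2: reduction to mutual information.* Let $\bar\beta_t$ be the projection of $\beta_t$ onto the unit ball. Integrating the lower bound of Lemma 2 along the segment from $\theta_t$ to $\beta_t$ shows that the conditional excess loss is at least
$$c\min(\|\Delta_t\|^2,1)\ge\tfrac c4\|\bar\beta_t-\theta_t\|^2.$$
Fix a block. Condition on the earlier data and the learner's randomness, which are independent of the block's target $\theta$. Let $P_\theta$ be the law of the block's data, with density $p_\theta$. Let $Q$ be the law with the same covariate distribution under which each response is conditionally $N(X_t^\top\bar\beta_t-q_\tau,1)$. Then
$$\tfrac12\sum_{t\in\text{block}}\mathbb E\|\bar\beta_t-\theta\|^2=\mathbb E_\theta\,\mathrm{KL}(P_\theta\,\|\,Q)\ge\mathcal I,$$
where $\mathcal I$ is the mutual information between $\theta$ and the block's data.

We bound $\mathcal I$ as in Haussler and Opper (1997). Apply the Donsker–Varadhan inequality to the posterior and the prior, with test function $\theta\mapsto\frac12\log p_\theta$, and then apply Jensen's inequality. With $\theta'$ an independent draw from the prior,
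$$\mathcal I\ge-\mathbb E\log\mathbb E_{\theta'}\sqrt{p_{\theta'}/p_\theta}\ge-\mathbb E_\theta\log\mathbb E_{\theta'}\int\sqrt{p_\theta p_{\theta'}}.$$

*Step 3: the affinity.* Since $\|\theta-\theta'\|\le2$,
$$\int\sqrt{p_\theta p_{\theta'}}=\big(1+\|\theta-\theta'\|^2/4\big)^{-n/2}\le e^{-n\|\theta-\theta'\|^2/12}.$$
The expectation of the right side over $\theta'$ factorizes over the groups. Within a group, different coordinates contribute squared distance at least $h^2/2$. For the same coordinate, the expectation over the value is at most $\min\{1,(2/h)\sqrt{12\pi/n}\}$. Each factor is therefore at most
$$\Big(1-\frac1q\Big)e^{-x/24}+\frac1q\min\Big\{1,\frac{14}{\sqrt{1+x}}\Big\}\le\min\Big\{15e^{-m/24},\ \frac{1+e^{-m/24}}2\Big\}\le e^{-cm}.$$
Hence $\mathcal I\ge ckm$. Summing over the blocks proves (16).

*Step 4: the three cases.* When $k=s_0$ we have $\log q\ge\omega/2$.

For (i), take $k=s_0$, $h^2=1/s_0$ and $n=\lfloor T/M\rfloor\ge T/(2M)$.

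For (ii), take $k=h=1$, $M=\lceil N/2\rceil$ and $n=\lfloor T/M\rfloor$. Then $2M-1\le N$ and $1+n\ge T/N$.

For (iii), let $n_*=(2Ts_0\sqrt\omega/V)^{2/3}$. The range of $V$ ensures that $s_0\omega\le n_*\le T$. Take $n=\lceil n_*\rceil\le3n_*$, $k=s_0$, $h^2=\omega/n$ and $M=\lfloor T/n\rfloor$. Then $kh^2\le1$, $2Mkh\le V$ and $m\ge\omega/2$. So (16) is at least a constant times $Ts_0\omega/n_*$, which is the stated rate. ∎

**The cost of full restarts.** Take $k=s_0$, $h^2=1/s_0$ and $n\ge s_0\omega$ in the construction above, but redraw only the first group at each changepoint. Each changepoint then alters at most two coefficients, while the target of every block still has the prior of Step 1 as its marginal law. Consider a learner that is told the changepoints and erases its state at each one. On each block it uses only that block's data, so Steps 2 and 3 apply to every block without conditioning on earlier data. Its expected regret is therefore at least $cMs_0\omega$, as stated after Corollary 6.
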